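# A Short Consistency Proof for the Context Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Bühlmann and Wyner (1997) says that their context algorithm recovers a variable length Markov chain whose tree grows with the sample size. We give a short, self-contained proof. The alphabet $\mathcal X$ is fixed, the cut-off is $K\log n$ with $K>2|\mathcal X|+3$, the search depth is unrestricted, and the true tree may be incomplete. We assume their lower bounds on context probabilities and separation, with the same constants. Their ergodicity condition is taken in the sense in which they use it, which gives geometric mixing of the states, uniformly in $n$. Their lower bound on transition probabilities is not needed.

The proof uses one estimate for likelihood ratios and one for word counts. On the event that both hold, the remaining argument is deterministic.

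**Key words and phrases.** Context tree, mixture likelihood ratio, model selection, periodic word, uniform mixing.

**Short title:** Consistency of the Context Algorithm

## 1 Introduction

A Markov chain of high order can be described economically if the length of its memory depends on the recent past. The relevant pasts then form a tree. Rissanen (1983) estimated this tree by growing a large candidate and pruning it, a method developed further by Weinberger et al. (1995). Bühlmann and Wyner (1997) allowed the true tree to change with the sample size and placed no limit on the depth of the candidate. Their Theorem 3.1 asserts that the tree and its transition probabilities are still estimated consistently. A revised version of that report appeared as Bühlmann and Wyner (1999); the numbering and constants quoted here are those of 1997.

The original proof treats underestimation by splitting according to the numbers of visits to a node and its parent, passing to the letters observed at those visits, and invoking an exponential inequality for mixing sequences from Doukhan (1994). For overestimation it imports a type class inequality from Weinberger et al. (1995) and modifies the auxiliary measure in it. This last step needs a lower bound on the transition probabilities.

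Later work uses self-normalized martingale inequalities. Garivier and Leonardi (2011) study a rule which prunes siblings together. With cut-off $K\log n$, their overestimation bound for unrestricted depth tends to zero when $K>2|\mathcal X|^2$. Belloni and Oliveira (2017) recover growing complete trees with a different pruning rule, under stronger rate conditions on context probabilities and separation. Neither result contains the theorem considered here.

We derive the theorem from two applications of Markov's inequality. The first is to a mixture of likelihood ratios, and it covers all strings at once. The second is to a word count, whose generating function is bounded by a short induction. No type classes, blocking, peeling or sampling at random times are needed. The outside facts used are Stirling's formula, Pinsker's inequality and the submultiplicativity of the ergodicity coefficient.

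Several of the ideas are borrowed. Mixing likelihood ratios is the method of Robbins (1970). Our mixture is that of Krichevsky and Trofimov (1981), which is familiar in context tree estimation, cf. Csiszár and Talata (2006). Weighting each string by its probability of appearing, so that no depth bound is needed, is the idea of Bühlmann and Wyner, also used by Garivier and Leonardi. The role of the period of a word is well known in Poisson approximation, cf. Abadi and Vergne (2009). The induction is in the spirit of Heinrich (1982) and of the proof of the Lovász local lemma.

Section 2 fixes the model, section 3 states the algorithm and the theorem, and section 4 contains the whole proof.

## 2 Context models and their trees

Let $\mathcal X$ be a fixed finite alphabet with $a\ge2$ letters. Strings list the most recent letter first, so that $X_i^j=X_jX_{j-1}\cdots X_i$. For letters $u$ and $x$, the string $wu$ extends $w$ into the past and $xw$ extends it into the future. The length of $w$ is $|w|$.

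**Definition 2.1** A *tree* is a finite nonempty set $T$ of strings, called *nodes*, which contains every initial segment of each of its members, including the empty string $\emptyset$. A node $w$ is *final* if no $wu$ lies in $T$. For a finite or infinite string $z$, let $c(z)$ be its longest initial segment in $T$. The values of $c$ on infinite strings are the *contexts*, and they form the set $\tau$.

Thus $\tau$ consists of the final nodes and of those internal nodes which lack a child. As in Bühlmann and Wyner (1997, section 2.2), each of $T$, $c$ and $\tau$ determines the other two.

For a stationary process $(X_t)_{t\in\mathbb Z}$ with law $P$, write $P(w)=\mathbb P[X_1^{|w|}=w]$ and $P(x|w)=P(xw)/P(w)$. Let $\mathcal F_t=\sigma(X_s;\,s\le t)$, and call $Z_t=c(X_{-\infty}^t)$ the *state* at time $t$.

**Definition 2.2** The process is a *context model* with tree $T$ if
$$\mathbb P[X_t=x\mid\mathcal F_{t-1}]=P(x|Z_{t-1})\qquad(x\in\mathcal X).$$

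For each $n$, the data $X_1,\dots,X_n$ come from a context model $P_n$ with tree $T_n$, context function $c_n$ and contexts $\tau_n$.

## 3 The algorithm and its consistency

### 3.1 The algorithm

Let $N(w)$ count the occurrences of $w$ in the sample, with $N(\emptyset)=n$. Put
$$\hat p(x|w)=\frac{N(xw)}{N(w)},\qquad 
\Delta_{wu}=N(wu)\sum_{x\in\mathcal X}\hat p(x|wu)\log\frac{\hat p(x|wu)}{\hat p(x|w)}.\tag{3.1}$$
Here and below, a term with a zero count in front of a logarithm is zero. Fix $K>2a+3$.

**Step 1** Start from the tree of all strings $w$ with $N(w)\ge2$.

**Step 2** As long as the current tree has a final node $wu$ with $\Delta_{wu}<K\log n$, delete such a node.

**Step 3** Call the remaining tree $\hat T$, with context function $\hat c$ and contexts $\hat\tau$. Estimate the probability of $x$ after a past $z$ by $\hat p(x|\hat c(z))$.

### 3.2 Consistency

The assumptions on $(P_n)$ are as follows.

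**(A1)** The states form a Markov chain with respect to $(\mathcal F_t)$. For some $r\ge1$ and $\kappa>0$ not depending on $n$, its $r$-step kernel satisfies
$$|p_n^{(r)}(V,w)-p_n^{(r)}(V,w')|<1-2\kappa\qquad(V\subseteq\tau_n;\ w,w'\in\tau_n),$$
where $p_n^{(r)}(V,w)=\mathbb P[Z_r\in V\mid Z_0=w]$.

**(A2)** Put $b_n=\min_{w\in\tau_n}P_n(w)$ and $\epsilon_n=\min_{wu\in\tau_n}\|P_n(\cdot|wu)-P_n(\cdot|w)\|_1$, an empty minimum being $+\infty$. For some $\delta>0$,
$$b_n\ge\frac{(\log n)^{3+\delta}}{n},\qquad \epsilon_n\ge4h_n,\qquad\text{where } h_n=\Big(\frac{2K\log n}{nb_n}\Big)^{1/2}.$$

*Remark 3.1.* The largest total variation distance between two rows of a $j$-step kernel is submultiplicative in $j$, cf. Levin and Peres (2017, section 4.4). Under (A1) it is therefore at most $(1-2\kappa)^{\lfloor j/r\rfloor}$. Hence there are $C\ge1$ and $0<\rho<1$, not depending on $n$, such that
$$\big|\mathbb E[g(Z_{t-1})\mid\mathcal F_s]-\mathbb E\,g(Z_0)\big|\le C\rho^{2(t-s)}\qquad(s<t,\ g:\tau_n\to[0,1]).\tag{3.2}$$
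We use (A1) only through this geometric mixing property.

*Remark 3.2.* Bühlmann and Wyner also assume (A3), that all transition probabilities are at least a constant multiple of $1/n$. We omit it.

**Theorem 3.1** *Let the finite alphabet $\mathcal X$ and the constant $K>2|\mathcal X|+3$ be fixed. Suppose that the context models $P_n$ satisfy (A2) and (A1), or more generally (A2) and (3.2). Then, as $n\to\infty$,*

*(i) $\mathbb P[\hat c=c_n]=\mathbb P[\hat\tau=\tau_n]\to1$,*

*(ii) $\displaystyle\sup_{x\in\mathcal X,\,z\in\mathcal X^\infty}|\hat p(x|\hat c(z))-P_n(x|c_n(z))|=O_P(h_n)=o_P(1)$.*

*Remark 3.3.* Our wording of (A1) makes two conventions explicit: $V$ ranges over sets of states, and the states are Markov. The 1997 report displays a single state in place of $V$, but it uses the condition as a bound on the ergodicity coefficient of a Markov chain and deduces geometric mixing from it. Without either convention the theorem would be false, even under (A3). The following examples show this and are not used later.

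(a) On $\{0,1,2,3\}$, let $X_t$ be uniform on the pair $\{0,1\}$ or $\{2,3\}$ containing $X_{t-1}$ with probability $1-1/n$, and uniform on the other pair otherwise. The states are Markov, the inequality in (A1) holds for single states, $b_n=1/4$ and $\epsilon_n\to1$. With probability tending to $1/e$, two contexts never occur.

(b) On $\{0,1\}$, let $X_t=1$ with probability $1/3$ after the contexts $00$, $10$ and $111$. After $010u$, $011u$ and $110u$, let $X_t=u$ with probability $1-1/n$. Call a four-letter string *good* if, read cyclically, it has no adjacent zeros. The stationary weight of a four-letter string with $j$ ones is proportional to $2^{-j}$, doubled if the string is good. Indeed, these weights are preserved by rotation and by replacing $X_{t-4}$ with $X_t$. In particular $P(1|010)=P(1|011)=P(1|110)=1/2$, and $b_n$ and $\epsilon_n$ stay away from zero.

From every past, this process can enter a constant run and then reach the state $10$ at a fixed time $r$, with probability bounded below. So the inequality in (A1) holds for all sets $V$, whatever the initial pasts. But goodness of the last four letters changes with probability at most $1/n$ per step. With probability bounded away from zero, the context $00$ never occurs.

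## 4 Proofs

We drop the index $n$ from $P_n,T_n,c_n,b_n,h_n$. All $o(1)$ terms are uniform over strings. Let $D(q\|p)=\sum_xq(x)\log(q(x)/p(x))$. Pinsker's inequality states that $D(q\|p)\ge\frac12\|q-p\|_1^2$, cf. Cover and Thomas (1991).

For any string $w$, consider the times which follow an occurrence of $w$:
$$S(w)=\{t:\ |w|<t\le n,\ X_{t-|w|}^{t-1}=w\}.$$
Split this set into $S^0(w)$, where $|Z_{t-1}|\le|w|$, and $S^+(w)$, where $|Z_{t-1}|>|w|$. For $t\in S^0(w)$ we have $Z_{t-1}=c(w)$. If $w$ is final or lies outside $T$, then $S^+(w)$ is empty.

For a set $S$ of times, put $N_x(S)=\#\{t\in S:X_t=x\}$ and $q_S(x)=N_x(S)/|S|$. Write $q_w$ for $q_{S(w)}$. When $S(wu)$ is nonempty, let $\Delta^*_{wu}=|S(wu)|\,D(q_{wu}\|q_w)$. Since $N(w)-|S(w)|\in\{0,1\}$ and $S(wu)\subseteq S(w)$,
$$|\Delta_{wu}-\Delta^*_{wu}|=|S(wu)|\,\Big|\log\frac{N(w)}{|S(w)|}-\log\frac{N(wu)}{|S(wu)|}\Big|\le1.\tag{4.1}$$

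We also need to know that the true tree is small:
$$b\le P(w)\le C\rho^{2|w|}\ \ (w\in T),\qquad \max_{w\in T}|w|=O(\log n),\qquad |T|=o(n).\tag{4.2}$$
The lower bound holds because every node is an initial segment of a context. For the upper bound, let $w\ne\emptyset$ be a node. Then the process is not constant, by (A2). The event $X_1^{|w|}=w$ says that $Z_{|w|}$ begins with $w$. Its conditional probability given $\mathcal F_1$ is zero when $X_1$ differs from the last letter of $w$, and this happens with positive probability. So (3.2) with $s=1$ gives the upper bound, and the depth bound follows. Finally, there are at most $1/b=o(n/\log n)$ nodes of each length.

**Proof of Theorem 3.1.** Consider the events of under- and overestimation,
$$\begin{aligned}
U_n&=\{\text{some final node }wu\text{ of }T\text{ has }N(wu)<2\text{ or }\Delta_{wu}<K\log n\},\\
O_n&=\{\text{some }wu\notin T\text{ has }N(wu)\ge2\text{ and }\Delta_{wu}\ge K\log n\}.
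\end{aligned}$$
Outside $U_n$, the initial tree contains $T$ and no node of $T$ is ever deleted. Outside $O_n$, pruning continues as long as a node not in $T$ remains. Thus $\hat T=T$ outside $U_n\cup O_n$.

Since $K>2a+3$, we can fix $\lambda$ with
$$\frac{a+3}{2}<\lambda<\frac{K-a}{2}.$$
Both errors will be excluded by the following two estimates.

**Lemma 4.1** *With probability tending to one,*
$$|S|\,D\big(q_S\,\|\,P(\cdot|c(w))\big)\le\lambda\log n\tag{4.3}$$
*for all strings $w$ and all nonempty sets $S$ of the form $S^0(w)$ or $S^0(w)\setminus S(wu)$, $u\in\mathcal X$.*

*Proof:* Fix $w$ and one of these $a+1$ sets $S$, and put $p=P(\cdot|c(w))$. The event $t\in S$ belongs to $\mathcal F_{t-1}$, and on it $X_t$ has conditional law $p$. Let $\nu$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution on probability vectors $q$. By successive conditioning,
$$M=\int\prod_{t\in S}\frac{q(X_t)}{p(X_t)}\,d\nu(q)$$
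has mean at most one. As $M=1$ when $S$ is empty, it follows that $\mathbb E[M;\,S\ne\emptyset]\le\mathbb P[S\ne\emptyset]$.

For nonempty $S$, Stirling's formula gives a constant $\gamma=\gamma(a)>0$ such that
$$\int\prod_xq(x)^{N_x(S)}\,d\nu(q)=\frac{\Gamma(\frac a2)\prod_x\Gamma(N_x(S)+\frac12)}{\Gamma(\frac12)^a\,\Gamma(|S|+\frac a2)}\ge\gamma\,n^{-(a-1)/2}\prod_xq_S(x)^{N_x(S)}.$$
So a failure of (4.3) forces $M\ge\gamma n^{\lambda-(a-1)/2}$. By Markov's inequality, it has probability at most $\gamma^{-1}n^{(a-1)/2-\lambda}\,\mathbb P[S(w)\ne\emptyset]$. In any sample at most $n^2$ strings have $S(w)\neq\emptyset$, so $\sum_w\mathbb P[S(w)\ne\emptyset]\le n^2$. The total failure probability is $O(n^{(a+3)/2-\lambda})=o(1)$. $\square$

Apply $\log v\le v-1$ to $v=p(x)g(x)/q_S(x)$ and sum with weights $N_x(S)$. This shows that (4.3) implies, for every function $g\ge0$ on $\mathcal X$,
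$$\sum_xN_x(S)\log g(x)\le\lambda\log n+|S|\sum_xp(x)\big(g(x)-1\big).\tag{4.4}$$
For empty $S$ this holds trivially.

**Lemma 4.2** *Assume (A2) and (3.2). With probability tending to one,*
$$yN_x(S)\le ye^y\,\mathbb E N_x(S)+\log n\tag{4.5}$$
*for all $w\in T$, $S\in\{S(w),S^+(w)\}$, $x\in\mathcal X$ and $y\in[-1,1]$.*

We prove this at the end of the section. Suppose now that $n$ is large and that the sample satisfies the conclusions of both lemmas.

*Underestimation.* For $w\in T$, (4.2) gives
$$\mu:=\mathbb E|S(w)|=(n-|w|)P(w)\ge(1-o(1))\,\frac{2K\log n}{h^2}.$$
Also $\mathbb EN_x(S(w))=\mu P(x|w)$. Use (4.5) with $y=\pm h/2$. As $h\to0$ and $a/K<1/2$,
$$\sum_x\Big|\frac{N_x(S(w))}{\mu}-P(x|w)\Big|\le e^{h/2}-1+\frac{2a\log n}{h\mu}\le\Big(\frac12+\frac aK+o(1)\Big)h\le h.$$
In particular $|S(w)|/\mu$ is within $h$ of one, and so
$$|S(w)|\ge(1-o(1))\,\frac{2K\log n}{h^2},\qquad\|q_w-P(\cdot|w)\|_1\le2h\qquad(w\in T).\tag{4.6}$$

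Let $wu$ be a final node. Then $N(wu)\ge2$ by (4.6). Since $S(wu)=S^0(wu)$ and $\lambda<K/2$, Pinsker's inequality, (4.3) and (4.6) give $\|q_{wu}-P(\cdot|wu)\|_1\le\frac34h$. By (A2),
$$\|q_{wu}-q_w\|_1\ge4h-2h-\tfrac34h=\tfrac54h.$$
A second use of Pinsker's inequality yields $\Delta^*_{wu}\ge(\frac{25}{16}-o(1))K\log n$. By (4.1), $U_n$ does not occur.

*Overestimation.* Let $wu\notin T$ with $N(wu)\ge2$. Then $c(wu)=c(w)$, and we put $p=P(\cdot|c(w))$. Partition $S(w)$ into
$$S_1=S(wu)=S^0(wu),\qquad S_2=S^0(w)\setminus S(wu),\qquad S_3=S^+(w).$$
Let $m_1=|S_1|>0$, $m_2=|S_2|$, $m_3=\mathbb E|S_3|$ and $m=m_1+m_2+m_3$. We have $\mathbb EN_x(S_3)=m_3p(x)$. Indeed, $S_3$ is empty if $w\notin T$. If $w\in T$, the identity $\mathbb EN_x(S)=p(x)\,\mathbb E|S|$ holds for $S=S(w)$ and for $S=S^0(w)$, hence for their difference.

With the convention $0/0=0$, define
$$f_x=\frac{m}{m_1}\,\frac{N_x(S_1)}{N_x(S(w))},\qquad y_x=\frac{m_1}{m}-\frac{N_x(S_1)}{N_x(S(w))}\in[-1,1].$$
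By $\log v\le v-1$,
$$\Delta^*_{wu}=\sum_xN_x(S_1)\log f_x+m_1\log\frac{|S(w)|}{m}\le\sum_xN_x(S_1)\log f_x+\sum_xy_xN_x(S(w)).$$
Split the last sum over $S_1,S_2,S_3$. Apply (4.4) to $S_1$ with $g(x)=f_xe^{y_x}$ and to $S_2$ with $g(x)=e^{y_x}$, and apply (4.5) to $S_3$. Since $m_1f_x=m_1-my_x$, we obtain
$$\begin{aligned}
\Delta^*_{wu}&\le(2\lambda+a)\log n+\sum_xp(x)\Big[(m_1-my_x)e^{y_x}-m_1+m_2(e^{y_x}-1)+m_3y_xe^{y_x}\Big]\\
&=(2\lambda+a)\log n+(m_1+m_2)\sum_xp(x)\big[(1-y_x)e^{y_x}-1\big]\\
&\le(2\lambda+a)\log n.
\end{aligned}$$
As $2\lambda+a<K$, (4.1) shows that $O_n$ does not occur. This proves (i).

For $w\in T$ we have $|\hat p(x|w)-q_w(x)|\le1/|S(w)|=o(h)$. So (ii) follows from (i) and (4.6). $\square$

It remains to prove Lemma 4.2. We use the following inequality for sums of indicators.

**Lemma 4.3** *Let $B>0$ and $0<\rho<1$. Let $I_1,\dots,I_\ell$ be indicators, adapted to a filtration $(\mathcal F_t)$, with common mean $\pi\le B$ and sum $Y$. Suppose that*
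$$|\mathbb E[I_t\mid\mathcal F_s]-\pi|\le B\rho^{t-s}\quad\text{on }\{I_s=1\},\qquad s<t.$$
*Put $\sigma=\min\{1,(1-\rho)/(100B)\}$. Then, for $L>0$,*
$$\mathbb P\big[yY>ye^y\,\mathbb EY+L\text{ for some }y\in[-1,1]\big]\le2e^{-\sigma L}.$$

*Proof:* The events for $y>0$ are upper tails of $Y$, hence nested, and those for $y<0$ are lower tails. It therefore suffices to prove the bound $e^{-\sigma L}$ for each fixed $y$. Put $\theta=e^{\sigma y}-1$ and $\eta=4B|\theta|/(1-\rho)$. Then $|\theta|\le2\sigma|y|$ and $\eta\le0.08|y|$. Define
$$W_t=\prod_{s\le t}(1+\theta I_s),\qquad A_t=\mathbb EW_t,\qquad J_t=\mathbb E[I_tW_{t-1}],$$
so that $A_0=1$ and $A_t=A_{t-1}+\theta J_t$. We claim that
$$|J_t-\pi A_{t-1}|\le\eta\pi A_{t-1}.\tag{4.7}$$

Assume this at all times $s<t$. Then $J_s\le2\pi A_{s-1}$, and hence $A_s\ge(1-2B|\theta|)A_{s-1}\ge\frac{1+\rho}{2}A_{s-1}$. Since $W_{t-1}=1+\theta\sum_{s<t}I_sW_{s-1}$, conditioning the $s$-th term on $\mathcal F_s$ gives
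$$\begin{aligned}
|J_t-\pi A_{t-1}|&=\Big|\theta\sum_{s<t}\mathbb E[(I_t-\pi)I_sW_{s-1}]\Big|\le B|\theta|\sum_{s<t}\rho^{t-s}J_s\\
&\le2B|\theta|\,\pi A_{t-1}\sum_{j\ge1}\Big(\frac{2\rho}{1+\rho}\Big)^j=\rho\,\eta\pi A_{t-1}.
\end{aligned}$$
This proves (4.7). Consequently $\mathbb Ee^{\sigma yY}=A_\ell\le\exp\{(\theta+\eta|\theta|)\,\mathbb EY\}$.

By convexity $\theta\le\sigma(e^y-1)$. Moreover $ye^y-e^y+1=\int_0^yve^v\,dv\ge y^2/(2e)$. Hence
$$\theta+\eta|\theta|\le\sigma(e^y-1+0.16y^2)\le\sigma ye^y,$$
and Markov's inequality finishes the proof. $\square$

**Proof of Lemma 4.2.** Fix $w\in T$, $x$ and $S$. We have
$$N_x(S)=\sum_{t=|w|+1}^nI_t,\qquad I_t=1_{[Z_{t-1}\in V,\ X_t=x]},$$
where $V$ is the set of contexts beginning with $w$, with $w$ itself omitted if $S=S^+(w)$. Put $\pi=\mathbb EI_t$. By (3.2) with $g(z)=1_V(z)P(x|z)$,
$$|\mathbb E[I_t\mid\mathcal F_s]-\pi|\le C\rho^{2(t-s)}\qquad(s<t).\tag{4.8}$$

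Let $k=k(w)\le|w|$ be the *period* of $w$, the least length of a string $v$ such that $w$ is an initial segment of $vvv\cdots$. We set $k(\emptyset)=0$. Two occurrences of $w$ are at least $k$ steps apart. So for $t-s<k$, the left side of (4.8) equals $\pi$ on $\{I_s=1\}$, and $\pi\le P(w)\le C\rho^{2k}$ by (4.2). Together with (4.8) for $t-s\ge k$, this shows that Lemma 4.3 applies with $B=C\rho^{k}$.

The resulting $\sigma$ is always at least $\sigma_0=(1-\rho)/(100C)$, and it equals one once $k$ exceeds a constant $k_0$. A node with $k\le k_0$ is determined by its length and by one of boundedly many strings $v$. By (4.2) there are only $O(\log n)$ such nodes. Taking $L=\log n$, the total failure probability is at most
$$4a\Big(\frac{|T|}{n}+O(n^{-\sigma_0}\log n)\Big)=o(1).\qquad\square$$

*Remark 4.1.* Counting periodic nodes is what allows the constant $4$ in (A2), however slow the geometric mixing is. The corresponding step in the 1997 report, its Lemma 5.1, bounds the probability of a deviation by less than any power of $n$. When $\epsilon_n=4h_n$, however, the deviation in question can be of order $\sqrt{\log n}$ standard deviations, which has polynomial probability even for independent indicators. The proof above includes this boundary case.
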